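# The Galerkin Method Homogenizes Before It Collapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin method estimates the Laplacian spectrum of a distribution by minimizing an empirical Dirichlet energy over $p$ test functions. Existing guarantees need $p$ much smaller than the number $n$ of samples. We determine what the method computes when $p/n\to\gamma$, for trigonometric polynomials and a continuous positive density $\rho$ on a torus of dimension $d\ge2$. If $\gamma<d\min\rho$, the eigenpairs converge to those of a different diffusion operator, whose conductivity is $\rho-\gamma/d$ to first order. If $\gamma>d\min\rho$, a positive fraction of the eigenvalues collapses to zero. For uniform data, the eigenfunctions remain consistent for every $\gamma<d$. The main tool is a sampling inequality for gradients at random points that holds at any oversampling ratio.

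## 1 INTRODUCTION

The first eigenfunctions of the Laplacian of a data distribution are a standard source of features for clustering and embedding. Cabannes and Bach (2024) estimate them without building a graph. They choose $p$ test functions, average the Dirichlet energy over $n$ samples, and solve a generalized eigenvalue problem. Their rate is stated for $p=\sqrt n$. In their experiments the largest $p$ is not always the best, which they attribute to overfitting.

For trigonometric polynomials, matrix concentration extends this kind of analysis to $p\log p=o(n)$. Once $p$ is proportional to $n$, the sample has holes many wavelengths wide, and the empirical matrices are no longer comparable to their expectations. We ask what the method computes in this overfitted regime. Our results are as follows.

1. The method converges to a *homogenized* Laplacian, whose conductivity is a universal function of the local density. In particular, as $p\to\infty$, the eigenvalues are consistent if and only if $p=o(n)$.
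2. This convergence holds up to the sharp threshold $p=dn\min\rho$. For uniform data, the eigenfunctions are recovered even with more test functions than samples.
3. Below the threshold, the empirical energy controls the $L^q$ norm of the gradient for every $q<2$, with no logarithmic oversampling.
4. Dimension one is an exception. On the circle, the spectrum collapses before the counting threshold is reached.

## 2 SETUP

This section fixes the model and the estimator.

**Data.** The samples $x_1,\dots,x_n$ are independent, with a continuous density $\rho>0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The target is the operator $\mathcal L_0f=-\rho^{-1}\operatorname{div}(\rho\nabla f)$ on $L^2(\rho)$.

**Estimator.** Let $\mathcal F_m$ be the space of real trigonometric polynomials with frequencies in $\{-m,\dots,m\}^d$. Set $M=2m+1$ and $p=M^d=\dim\mathcal F_m$. The stiffness and mass matrices represent the forms
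$$\hat{\mathcal E}(f)=\frac1n\sum_{i=1}^n|\nabla f(x_i)|^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(x_i)^2 .$$
Their finite generalized eigenvalues are
$$\hat\lambda_j=\inf_{V}\ \max_{f\in V\setminus\{0\}}\frac{\hat{\mathcal E}(f)}{\|f\|_n^2},\qquad j=0,1,\dots,\tag{1}$$
where $V\subset\mathcal F_m$ ranges over the subspaces of dimension $j+1$ on which $\|\cdot\|_n$ is a norm. We write $\hat f_j$ for associated eigenfunctions, orthonormal for $\|\cdot\|_n$.

When $p\le n$, this is Algorithm 1 of Cabannes and Bach with the kernel
$$k_x(y)=\prod_{l=1}^d\big(1+\cos2\pi(x_l-y_l)\big)^m,$$
a product of polynomial kernels on circles. Indeed, $k_{x_1},\dots,k_{x_p}$ almost surely form a basis of $\mathcal F_m$.

**Goal.** We seek the limit of $(\hat\lambda_j,\hat f_j)$ when $n,p\to\infty$ and $p/n\to\gamma\in[0,\infty)$, with $d$ and $\rho$ fixed.

**Running example.** For $\rho=1$, the eigenfunctions of $\mathcal L_0$ are the Fourier modes. The stiffness matrix has rank at most $dn$, so $\gamma=d$ is a natural barrier.

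## 3 THE PROPORTIONAL REGIME

This section states the main results. Their proofs are in Appendix A.

### 3.1 The Limit Operator

Let $\Box=[-1/2,1/2]^d$. We say that a function has frequencies in a set if its Fourier transform is supported there. For a point configuration $\eta\subset\mathbb R^d$, a *corrector* is a finite sum of fields
$$\phi(x)=\int h(x-y)\,F(\eta-y)\,dy,\tag{2}$$
where $F$ is bounded and measurable, and $h$ is a real Schwartz function with frequencies in the interior of $\Box$.

Let $\mathbb E^0$ be the expectation for a Poisson process of intensity $1/\gamma$ with a point added at the origin. Define
$$\kappa(\gamma)=\inf_\phi\ \mathbb E^0|e_1+\nabla\phi(0)|^2,\qquad\kappa(0)=1.$$
This is the fraction of the energy of a linear function that remains when band-limited oscillations are used to flatten it at the sample points.

**Proposition 1.** *For $d\ge2$, the function $\kappa$ is nonincreasing, positive and continuous on $[0,d)$. Moreover,*
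$$1-\frac\gamma d-C_d\,\gamma^{3/2}\le\kappa(\gamma)\le\frac1{1+\gamma/d}.$$

**Theorem 2** (Homogenization). *Let $d\ge2$ and $\gamma<d\min\rho$. Let $\lambda_0(\gamma)\le\lambda_1(\gamma)\le\cdots$ be the eigenvalues on $L^2(\rho)$ of*
$$\mathcal L_\gamma f=-\frac1\rho\operatorname{div}\big(\rho\,\kappa(\gamma/\rho)\,\nabla f\big).$$
*For each $j$, in probability, $\hat\lambda_j\to\lambda_j(\gamma)$ and the $L^2(\rho)$ distance from $\hat f_j$ to the corresponding eigenspace tends to zero.*

**Theorem 3** (Collapse). *Let $\gamma>d\min\rho$. There is $c>0$ such that $n^b\hat\lambda_{\lfloor cn\rfloor}\to0$ in probability for every $b>0$.*

By Proposition 1, the conductivity of $\mathcal L_\gamma$ is $\rho-\gamma/d+O(\gamma^{3/2})$. Overfitting thus subtracts approximately a constant from the density in the energy, while leaving the mass unchanged. The relative effect is largest in regions of low density, which are the ones that separate clusters.

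We have $\lambda_j(\gamma)<\lambda_j(0)$ for $j\ge1$ and $\gamma>0$, and (1) is nonincreasing in $m$. Hence, as $p\to\infty$, the eigenvalues are consistent exactly when $p=o(n)$.

In the running example, $\mathcal L_\gamma=\kappa(\gamma)\mathcal L_0$. Eigenspaces and ratios of eigenvalues are then consistent for every $\gamma<d$.

### 3.2 Stability

The main difficulty is to exclude functions that are almost flat at every sample without being almost constant. For $\gamma>0$, no inequality $\|\nabla f\|_{L^2}^2\le C\hat{\mathcal E}(f)$ can hold. The sample has holes of width about $(\log n)^{1/d}/m$, and a bump of width $1/m$ can hide in one. However, little is lost.

**Theorem 4.** *Let $d\ge2$, $\gamma<d\min\rho$ and $1\le q<2$. There are random constants $C_n$, bounded in probability, and a constant $C$ such that, with probability tending to one, every $f\in\mathcal F_m$ satisfies*
$$\|\nabla f\|_{L^q}^2\le C_n\,\hat{\mathcal E}(f),\qquad\|\nabla f\|_{L^2}^2\le e^{C(\log n)^{1/d}}\,\hat{\mathcal E}(f).$$

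The proof turns one very small singular value into many. If a polynomial almost vanishes on the sample, so do all its multiples by polynomials of small degree. Having many small singular values is a large deviation event, because each sample changes their number by a bounded amount.

Multiples of a gradient are not gradients, so this argument does not apply directly. We embed gradients in a space of Taylor jets that is stable under multiplication and has almost the same ratio of unknowns to equations.

The outcome is that a loss $e^R$ in a box of $R$ wavelengths has probability at most $Ce^{-cR^d}$. The loss therefore has moments of all orders when $d\ge2$.

## 4 THE CIRCLE EXAMPLE

This section shows that the assumption $d\ge2$ is needed.

**Proposition 5.** *Let $d=1$, $\rho=1$ and $\gamma>1/\pi$. Then $\hat\lambda_j\to0$ in probability for every $j$.*

*Proof.* Choose $\epsilon>0$ with $(1-\epsilon)^2\pi\gamma>1$. Set $k=\lfloor(1-\epsilon)m\rfloor$ and $\ell=(1-\epsilon)\log n/(2n)$. Let $T_{2k}$ be the Chebyshev polynomial, and let $F$ be the Fejér kernel of degree $m-k$ with $F(0)=1$. Define
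$$B(x)=T_{2k}\Big(\frac{\cos\pi x}{\cos\pi\ell}\Big)F(x)\in\mathcal F_m .$$
Then $B\ge0$ on $[-\ell,\ell]$, and $|B|\le F\le\min(1,C(nx)^{-2})$ on the rest of $[-1/2,1/2]$. Moreover,
$$\|B\|_\infty=B(0)\ge\tfrac12e^{2\pi k\ell}\ge n^{1/2+c}.$$
Bernstein's inequality gives $\int B\ge cB(0)/n$.

With probability tending to one, any fixed arc contains an empty interval of length $2\ell$, and no interval of length $1/n$ contains more than $\log n$ samples. Choose such gaps, centered at $c_0,\dots,c_j$, in $j+1$ fixed disjoint closed arcs. The functions $b_i=B(\cdot-c_i)/\int B$ satisfy
$$\|b_i\|_n^2\le Cn\log n/B(0)^2\to0,$$
and their $L^1$ norms outside their gaps tend to zero.

The functions with $f'=\sum\alpha_ib_i$ and $\sum\alpha_i=0$ form a subspace of $\mathcal F_m$ of dimension $j+1$. On the sample, they are within $o(|\alpha|)$ of step functions with jumps $\alpha_i$. Hence $\|f\|_n^2\ge c|\alpha|^2$, while $\hat{\mathcal E}(f)=o(|\alpha|^2)$. ∎

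## 5 RELATED APPROACHES

### 5.1 Spectral Estimation and Graph Laplacians

Pillaud-Vivien and Bach (2023) and Cabannes and Bach (2024) analyze kernel estimators through the concentration of empirical operators. García Trillos, Li and Venkatraman (2025) and Chaubet and Divol (2025) establish minimax rates. All of these results concern regimes where the estimator is consistent.

The closest analogue of Theorem 2 is for geometric graphs of bounded average degree, whose spectra converge up to a homogenized constant (Armstrong and Venkatraman, 2023). For degenerate random conductances, spectral convergence depends on moment conditions (Flegel, Heida and Slowik, 2019). Our corrector and flux argument follows the classical scheme for random measures (Zhikov and Piatnitski, 2006). The new issue is coercivity. No edges join our samples, and only the band limit ties their gradients together.

### 5.2 Random Sampling and Interpolation

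Uniformly stable least squares with independent samples of trigonometric polynomials uses $n\gtrsim p\log p$ points (Bass and Gröchenig, 2004; Cohen, Davenport and Leviatan, 2013). Adcock and Sui (2019) treat gradient measurements, also with logarithmic oversampling. For Sobolev classes, Krieg and Sonnleitner (2024) showed that a loss of integrability can absorb the holes of a random sample. Theorem 4 is a band-limited statement of that kind, valid down to the critical density. Proportional regimes have also been studied when $d\to\infty$ (Kogan, Nandy and Huang, 2024; Fisher et al., 2025), where the limits come from random matrix theory.

Several ingredients are borrowed. Lemma 6(a) adapts the stationarity argument of Blomenhofer and Casarotti (2023) for generic ranks. Lemma 6(b) uses integrality to count small singular values, as in Lück (1994). The concentration of spectral counts is as in Guntuboyina and Leeb (2009). The extremal subspace in Lemma 8 is a Harder–Narasimhan construction. To our knowledge, the passage from one small singular value to many through jets, and the resulting theorems, are new.

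## 6 CONCLUSION

We described the Galerkin method when the number of test functions is proportional to the sample size. In dimension at least two, overfitting first acts as a deterministic loss of conductivity. The spectrum collapses once some region has fewer gradient measurements than degrees of freedom. Up to that point, the bottom of the spectrum converges although the stiffness matrix is not comparable to its expectation.

---

**Limitations.** We treat the flat torus and trigonometric test functions only, and give no convergence rate. We do not settle the critical case $\gamma=d\min\rho$, find a closed form for $\kappa$, or claim that $1/\pi$ is optimal on the circle.

## A Proofs

Constants $c,C>0$ may depend on the fixed parameters. Degrees of trigonometric polynomials are taken in each variable. We write $Q_R(z)=z+[-R/2,R/2)^d$, and "w.h.p." for "with probability tending to one". We use four standard facts.

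**(F1)** For a polynomial $g$ on $\mathbb C^k$, let $\mathsf M(g)=\exp\int\log|g|$, averaging over the unit torus. If $g$ has partial degrees $d_i$, the moduli of its coefficients sum to at most $2^{\sum d_i}\mathsf M(g)$. If $g\ne0$ has integer coefficients, then $\mathsf M(g)\ge1$ (Mahler, 1962).

**(F2)** If $f$ is $M\mathbb Z^d$-periodic with frequencies in $\Box$ and $b\ge1$, then $\sum_z\sup_{Q_1(z)}|f|^b\le C_b\int|f|^b$ over one period. This is the Plancherel–Pólya inequality.

**(F3)** For any $\epsilon>0$, the sample can be coupled to lie w.h.p. between Poisson processes of intensities $(1\pm\epsilon)n\rho$.

**(F4)** For $\chi\in C_c^\infty(\mathbb R^d)$, a smooth Fourier truncation gives $\chi^M$ with frequencies in $\sqrt M\,\Box$. Every Schwartz seminorm of $\chi^M-\chi$ is $O(M^{-b})$ for every $b$.

### A.1 Two Lemmas on Polynomials

Let $\mathcal W$ be a finite-dimensional, translation-invariant space of trigonometric polynomials from $\mathbb T^d$ to $\mathbb C^r$. For a subspace $E\subset\mathbb C^r$, let $\mathcal W^E$ consist of the elements with values in $E$. Given independent uniform points $\theta_1,\dots,\theta_n$ with $n\ge r$, let $VG=(G(\theta_i))_{i\le n}$.

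**Lemma 6.** *(a) Almost surely,*
$$\dim\ker V\le\max_E\{\dim\mathcal W^E-(n-r)\dim E\}.$$
*(b) Suppose $\mathcal W$ has a basis with Fourier coefficients in $\mathbb Z^r$, in which $\|V\|\le B$ for a constant $B\ge1$. For $L>0$, the expected number of singular values in $(0,e^{-L}]$ is at most $\dim\mathcal W\cdot(\log B)/L$.*

*Proof.* Minors are trigonometric polynomials in the points, so all ranks below are almost surely constant.

(a) Extend the points to an infinite independent sequence. Let $E(\theta_1,\dots,\theta_j)$ be the space of values $G(0)$ of the elements that vanish at $\theta_1,\dots,\theta_j$. Its dimension is nonincreasing in $j$ and lies in $\{0,\dots,r\}$. It is therefore the same at $j$ and $j+1$ for some $j\in[n-r,n]$. By inclusion, almost surely,
$$E(\theta_1,\dots,\theta_j)=E(\theta_1,\dots,\theta_{j+1})=E(\theta_2,\dots,\theta_{j+1}).$$
Iterating, this space equals an independent copy of itself. Hence it is a deterministic space $E$.

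By translation invariance, the same $E$ is obtained at every point of a countable dense set. The elements vanishing at $\theta_1,\dots,\theta_j$ thus belong to $\mathcal W^E$. Within $\mathcal W^E$, evaluation at a new point is still onto $E$ after $j$ points, so it is onto $E$ after fewer points. Each of the first $j$ points therefore imposes exactly $\dim E$ conditions, and $\dim\ker V\le\dim\mathcal W^E-j\dim E$.

(b) The product of the nonzero singular values is at least the modulus of any minor of order $\operatorname{rank}V$. By (F1), the logarithm of this product has nonnegative expectation. Each factor is at most $B$, and the claim follows. ∎

**Lemma 7.** *Given $\epsilon>0$, the following holds for all small $\beta>0$. If $h$ and $g$ are trigonometric polynomials of degrees at most $k$ and $l\le\beta k$, then*
$$\|g\|_\infty\|h\|_\infty\le e^{\epsilon k}\|gh\|_\infty.$$

*Proof.* After multiplication by monomials, view $h$ and $g$ as algebraic polynomials of partial degrees at most $2k$ and $2l$. Let $|h|$ attain its maximum over the unit torus at $w$, and set $\tilde g(\zeta)=g(w+\beta\zeta)$.

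When all $|\zeta_j|\le1$, we have $|gh|(w+\beta\zeta)\le(1+\beta)^{2d(k+l)}\|gh\|_\infty$. Average the logarithm over the unit torus. Since $\log|h|$ is plurisubharmonic,
$$\|h\|_\infty\,\mathsf M(\tilde g)\le(1+\beta)^{2d(k+l)}\|gh\|_\infty .$$
The original torus lies in $\{|\zeta_j|\le2/\beta\}$, so (F1) gives $\|g\|_\infty\le(4/\beta)^{2dl}\mathsf M(\tilde g)$. The total loss is at most $\exp(2d\beta k(2+\log(4/\beta)))$. ∎

### A.2 An Inequality for Jets

Fix an integer $u$. Let $\mathcal J$ be the space of $\mathbb C^d$-valued power series in $y=(y_1,\dots,y_d)$, modulo terms of total degree greater than $u$. Its dimension is $r=d\binom{u+d}d$. We use the coefficients in the variable $Y=2\pi iy$ as coordinates.

The gradients form a subspace $S_0$ of dimension $\binom{u+1+d}d-1$. Consequently,
$$\dim S_0/r\to1/d\qquad\text{as }u\to\infty.\tag{3}$$
For $\xi\in\mathbb R^d$, put $S_\xi=e^{2\pi i\xi\cdot y}S_0$, and define
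$$\mathcal W_k=\bigoplus_{\xi\in\{-k,\dots,k\}^d}e^{2\pi i\xi\cdot\theta}\,S_\xi .$$
For $G\in\mathcal W_k$, write $G_0(\theta)=G(\theta,0)$. If $g$ is a trigonometric polynomial of degree $l$, then
$$(g\cdot G)(\theta,y)=g(\theta+y)\,G(\theta,y)$$
belongs to $\mathcal W_{k+l}$.

**Lemma 8.** *For every $\tau>1/d$ there is $u$ with the following property. Let $\epsilon>0$, let $k$ be large, and take at least $\tau(2k+1)^d$ independent uniform points $\theta_i$. With probability at least $1-e^{-ck^d}$,*
$$\|G_0\|_\infty\le e^{\epsilon k}\max_i|G(\theta_i)|\qquad\text{for all }G\in\mathcal W_k.\tag{4}$$

*Proof.* Fix $\tau'\in(1/d,\tau)$. By (3), choose $u$ with $\dim S_0<\tau'r$.

*An extremal subspace.* For a subspace $E\subset\mathcal J$, let $s(E)=\min_\xi\dim(S_\xi\cap E)$. The map $S_0\to\mathcal J/E$ induced by $e^{2\pi i\xi\cdot y}$ has entries of degree at most $u$ in $\xi$. Hence the minimum is attained outside the zero set of a nonzero polynomial of degree at most $ur$. Choosing $\xi$ outside four such sets gives
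$$s(E+E')+s(E\cap E')\ge s(E)+s(E').$$
Let $\mu=\max_E\{s(E)-\tau'\dim E\}\ge0$. By the last inequality, sums of maximizers are maximizers. There is therefore a largest maximizer $E^*$.

Any linear bijection that permutes the spaces $S_\xi$ preserves $E^*$. One example is multiplication by $e^{2\pi ib\cdot y}$. Differentiating in $b$ shows that $E^*$ is stable under multiplication by polynomials. Another example is $G(y)\mapsto A^\top G(Ay)$ for $A\in GL_d(\mathbb R)$. It shows that the constant terms of $E^*$ form either $\{0\}$ or $\mathbb C^d$.

In the second case, multiplication by monomials and descending induction on the degree give $E^*=\mathcal J$. This is impossible, because $s(\mathcal J)-\tau'r<0$. Thus every element of $E^*$ has zero constant term.

*The typical number of small singular values.* Take $\beta$ small, and set $l=\lfloor\beta k\rfloor$, $\mathcal W=\mathcal W_{k+l}$ and $P=(2k+2l+1)^d$. Keep only the first $\lceil\tau'P\rceil$ points, and let $V$ be the evaluation map on $\mathcal W$. Since $\dim\mathcal W^E=\sum_\xi\dim(S_\xi\cap E)$, the Schwartz–Zippel lemma gives, uniformly in $E$,
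$$Ps(E)\le\dim\mathcal W^E\le Ps(E)+Ck^{d-1}.\tag{5}$$
By Lemma 6(a), $\dim\ker V\le\mu P+o(P)$.

Use the basis $u!\,e^{2\pi i\xi\cdot\theta}e^{\xi\cdot Y}\nabla_YY^\alpha$, with $1\le|\alpha|\le u+1$. Its coefficients are integers of size at most $k^C$. Let $Z$ be $\dim\mathcal W$ minus the number of singular values of $V$ exceeding $e^{-\epsilon k/3}$. Lemma 6(b) gives
$$\mathbb EZ\le\mu P+o(P)+CP(\log k)/k=\mu P+o(P).$$
Moving one point changes $V$ by a matrix of rank at most $r$, so it changes $Z$ by at most $r$. By McDiarmid's inequality,
$$\mathbb P\big(Z\ge\mu P-r+(2l+1)^d\big)\le e^{-ck^d}.\tag{6}$$

*One violation produces many.* Let $\mathcal N=\ker V\cap\mathcal W^{E^*}$. By (5), $\dim\mathcal N\ge\mu P-r$. Every $H\in\mathcal N$ has $H_0=0$.

Suppose that $G$ violates (4). Consider the elements $G'=H+g\cdot G$, with $H\in\mathcal N$ and $g$ of degree at most $l$. Since $G'_0=gG_0$ and $G_0\ne0$, they form a space of dimension $\dim\mathcal N+(2l+1)^d$. Apply Bernstein's inequality to $g$, and Lemma 7 with $\epsilon/2$ to the largest component of $G_0$. This gives
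$$|VG'|\le k^Ce^{-\epsilon k}\|g\|_\infty\|G_0\|_\infty\le k^Ce^{-\epsilon k/2}\|G'_0\|_\infty .$$
The last norm is at most $k^C$ times the norm of the coordinate vector of $G'$. For large $k$, the event in (6) therefore occurs. ∎

### A.3 Proof of Theorem 4

Let $\mathcal V$ be the space of bounded gradient fields $v=\nabla f$ on $\mathbb R^d$ with frequencies in $\Box$. Set $\omega(x)=(1+|x|_\infty)^{-d-1}$, so that $\omega(x+y)\ge\omega(x)\omega(y)$. Call $x_*$ a *peak* of $v$ if $\omega(x-x_*)|v(x)|\le|v(x_*)|$ for all $x$.

Given a configuration $\eta$, a point $z\in\mathbb Z^d$ and an integer $R\ge1$, call $(z,R)$ *good* if
$$|v(x_*)|\le e^R\max_{x\in\eta\cap Q_R(z)}|v(x)|$$
whenever $v\in\mathcal V$ has a peak $x_*\in Q_1(z)$. This event depends only on $\eta\cap Q_R(z)$, and it is increasing in $R$ and in $\eta$.

**Lemma 9.** *For a Poisson process of intensity $t>1/d$, the pair $(z,R)$ is bad with probability at most $Ce^{-cR^d}$.*

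*Proof.* We may take $z=0$ and $R$ large. Choose $\delta\in(0,1)$ with $(1+\delta)^d<td$, and set $N=\lfloor\delta R/4\rfloor$. The window
$$w(x)=\prod_{j=1}^d\Big(\frac{\sin(\pi\delta x_j/N)}{\pi\delta x_j/N}\Big)^N$$
has frequencies in $\delta\,\Box$ and tends to $1$ on $Q_1(0)$. For complex $s$, we have $|\sin s/s|\le e^{|\operatorname{Im}s|}\min(1,1/|s|)$. Cauchy's estimates then give
$$|\partial^\alpha w(x)|\le C_\alpha\min\big(1,(R/4|x|_\infty)^N\big).\tag{7}$$

Let $v$ have a peak $x_*\in Q_1(0)$, normalized by $|v(x_*)|=1$. Let $G$ be the Taylor expansion to order $u$ in $y$ of
$$\sum_{\ell\in\mathbb Z^d}v(R(\theta+\ell))\,w(R(\theta+\ell+y)).$$
The Fourier coefficient of this sum at $\xi$ is
$$e^{2\pi i\xi\cdot y}\int_{\mathbb R^d}v(R(\theta-y))\,w(R\theta)\,e^{-2\pi i\xi\cdot\theta}\,d\theta.$$
The integral is a gradient in $y$, and it vanishes when $|\xi|_\infty>(1+\delta)R/2$. Thus $G\in\mathcal W_k$ with $k=\lfloor(1+\delta)R/2\rfloor$.

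For $\theta\in Q_1(0)$, the peak property and (7) bound the terms with $\ell\ne0$ by $R^C2^{-N}$. Hence $\|G_0\|_\infty\ge1/2$, and
$$|G(x/R)|\le R^C\big(|v(x)|+2^{-N}\big)\qquad\text{for }x\in Q_R(0).$$

For some $\tau>1/d$, the cube $Q_R(0)$ contains at least $\tau(2k+1)^d$ points, except with probability $e^{-cR^d}$. Given their number, they are independent and uniform. Apply Lemma 8 with $\epsilon$ small enough that $e^{\epsilon k}\le2^{N/2}$. On its event,
$$\tfrac12\le2^{N/2}R^C\Big(\max_{\eta\cap Q_R(0)}|v|+2^{-N}\Big).$$
For large $R$, the maximum is therefore at least $2^{-N}\ge e^{-R}$. ∎

Let $R_z$ be the least $R$ for which $(z,R)$ is good. Define
$$W_z=\sup_{z'}\omega(z-z')e^{3R_{z'}},\qquad v_z=\sup_{Q_1(z)}|v|,\qquad\mathcal E_z(v)=\sum_{x\in\eta\cap Q_1(z)}|v(x)|^2 .$$
We claim that every $v\in\mathcal V$ satisfies
$$v_z^2\le C\,W_z\sum_{z''}\omega(z-z'')\,\mathcal E_{z''}(v).\tag{8}$$
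For $x\in Q_1(z)$, let $x_*$ maximize $\omega(x-\cdot)|v|$. The inequality for $\omega$ shows that $x_*$ is a peak, and $|v(x)|\le\omega(x-x_*)|v(x_*)|$. If $x_*\in Q_1(z')$, then
$$|v(x)|^2\le C\omega(z-z')^2e^{2R_{z'}}\mathcal E_{z''}(v)$$
for some $z''$ with $|z''-z'|_\infty\le R_{z'}$. Since $\omega(z-z')\le Ce^{R_{z'}}\omega(z-z'')$, the claim follows.

For $d\ge2$, Lemma 9 shows that $W_z$ has moments of every order. For a Poisson process on $M\mathbb T^d$, extended periodically, the lemma applies to $R\le M$. The moment bounds then hold uniformly in $M$ on the event $\Omega=\{\max_zR_z\le M\}$, whose complement has probability at most $Cpe^{-cp}$.

To prove Theorem 4, we may assume $\gamma>0$ by enlarging $m$. By (F3), the sample dilated by $M$ contains w.h.p. a Poisson process of some intensity $t>1/d$. Apply (8) to $v=(\nabla f)(\cdot/M)$ and sum over a period:
$$\frac1p\sum_zv_z^2/W_z\le C\hat{\mathcal E}(f).$$
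Hölder's inequality gives the first claim, with
$$C_n=C\Big(\frac1p\sum_zW_z^{q/(2-q)}\Big)^{(2-q)/q}.$$
The second claim follows because $\max_zR_z\le C(\log p)^{1/d}$ w.h.p. ∎

### A.4 Convergence of the Energies

Write a Poisson process of larger intensity as an independent union $\eta\cup\eta'$. Averaging a corrector over $\eta'$ gives a corrector for $\eta$, whose cost is no larger by Jensen's inequality. Thus $\kappa$ is nonincreasing, and $a(t)=t\kappa(1/t)$ is nondecreasing. Let $a^-$ and $a^+$ be its left and right limits, and set
$$\mathcal E^\pm(f)=\int\gamma\,a^\pm(\rho/\gamma)\,|\nabla f|^2 .$$

**The flux.** Fix an intensity $t$. For $e\in\mathbb R^d$, let $\sigma^e$ be the projection of the constant $e$, in $L^2(\mathbb P^0;\mathbb R^d)$, onto the orthogonal complement of the variables $\nabla\phi(0)$. Invariance under signed permutations of the coordinates gives
$$\mathbb E^0[\sigma^e\cdot\sigma^{e'}]=\mathbb E^0[\sigma^e]\cdot e'=\kappa(1/t)\,e\cdot e'.\tag{9}$$
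For $x\in\eta$, put $\sigma_x^e=\sigma^e(\eta-x)$. With $h,F,\phi$ as in (2), the Mecke formula gives
$$\mathbb E\Big[F(\eta)\sum_{x\in\eta}\sigma_x^e\cdot\nabla h(x)\Big]=t\,\mathbb E^0[\sigma^e\cdot\nabla\phi(0)]=0 .$$
Here $F$ is arbitrary, and $\sum_x\sigma_x^e\delta_x$ is a tempered distribution. By separability, almost surely,
$$\sum_{x\in\eta}\sigma_x^e\cdot\nabla h(x)=0\qquad\text{for all admissible }h.\tag{10}$$

We also use the ergodic theorem. For $X\in L^1(\mathbb P^0)$ and a compactly supported, Riemann integrable $\varphi$,
$$L^{-d}\sum_{x\in\eta}\varphi(x/L)\,X(\eta-x)\to t\,\mathbb E^0[X]\int\varphi\qquad\text{in }L^1\text{ as }L\to\infty.\tag{11}$$

**Reduction to one realization.** Only countably many laws of large numbers and couplings are needed below. Along a subsequence, they all hold almost surely. We also use finitely many random constants that are bounded in probability. If a conclusion failed with probability bounded away from zero, then with positive probability it would fail infinitely often while these constants stayed below a fixed bound. It therefore suffices to work with a realization along which the averages converge and the constants are bounded.

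**Lemma 10.** *Let $d\ge2$ and $0<\gamma<d\min\rho$. Along such a realization, the following hold.*

1. *If $f_n\in\mathcal F_m$ and $\hat{\mathcal E}(f_n)+\|f_n\|_n^2$ is bounded, then a subsequence converges in $L^2$ to some $f$, with $\|f_n\|_n\to\|f\|_{L^2(\rho)}$.*
2. *Along this subsequence, $\liminf\hat{\mathcal E}(f_n)\ge\mathcal E^-(f)$.*
3. *Given $\epsilon>0$ and a finite-dimensional space of trigonometric polynomials, there are linear maps $T_n$ from this space to $\mathcal F_m$ such that $T_nf\to f$ uniformly and $\limsup\hat{\mathcal E}(T_nf)\le\mathcal E^+(f)+\epsilon\|f\|_{L^2}^2$.*

*Proof.* (1) Choose $q<2<\bar q$ such that $W^{1,q}$ embeds compactly in $L^{\bar q}$. The numbers of samples in cubes of side $1/M$ have bounded moments. Hölder's inequality and (F2) therefore give $\|g\|_n\le C_n'\|g\|_{L^{\bar q}}$ on $\mathcal F_m$, with $C_n'$ bounded in probability.

By Theorem 4, $f_n-\int f_n$ is bounded in $W^{1,q}$, and hence for $\|\cdot\|_n$. The means $\int f_n$ are then bounded too. A subsequence thus converges in $L^{\bar q}$ to some $f\in W^{1,q}$. For every trigonometric polynomial $\psi$,
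$$\limsup\|f_n-\psi\|_n\le C\|f-\psi\|_{L^{\bar q}}.\tag{12}$$
The law of large numbers for $\psi$ gives the convergence of the norms.

(2) Let $U$ be an open dyadic cube and let $t<\inf_U\rho/\gamma$. Set $L=(1+\delta)M$ with $\delta$ small. By (F3), we can couple a Poisson process $\eta$ of intensity $t$ so that the points of $\eta/L$ in $U$ are samples.

Let $\Phi=(\varphi_1,\dots,\varphi_d)\in C_c^\infty(U;\mathbb R^d)$. For large $M$, the function $h=(\varphi_j^Mf_n)(\cdot/L)$ is admissible in (10). Since $\|f_n\|_{C^1}\le M^C$, fact (F4) allows us to replace $\varphi_j^M$ by $\varphi_j$ with a vanishing error. Write $J_x=\sum_j\varphi_j(x/L)\sigma_x^{e_j}$. The product rule and (9)–(12) give
$$L^{-d}\sum_{x\in\eta}J_x\cdot(\nabla f_n)(x/L)\to-a(t)\int f\operatorname{div}\Phi,\qquad L^{-d}\sum_{x\in\eta}|J_x|^2\to a(t)\int|\Phi|^2 .$$
Use $|v|^2\ge2J\cdot v-|J|^2$ and take the supremum over $\Phi$. The samples in $U$ contribute at least $\gamma a(t)\int_U|\nabla f|^2$ to the lower limit. Sum over a dyadic grid, refine the grid, and apply Fatou's lemma.

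(3) For each cube $U$ of a dyadic grid, take $t_U>\sup_U\rho/\gamma$. Couple the samples in $U$ inside $\eta_U/M$, where $\eta_U$ has intensity $t_U$. Choose correctors $\phi^{U,j}$ such that $e_j+\nabla\phi^{U,j}(0)$ is close to $\sigma^{e_j}$ in $L^2(\mathbb P^0)$. Choose cutoffs $\chi_U\in C_c^\infty(U;[0,1])$.

Define $T_nf$ as $f$ plus the periodization of
$$\frac1M\sum_{U,j}(\chi_U\partial_jf)^M\,\phi^{U,j}(M\,\cdot).$$
For large $M$, this belongs to $\mathcal F_m$. Correctors and their gradients are bounded. Hence $T_nf\to f$ uniformly, and on $U$,
$$\nabla T_nf=\nabla f+\chi_U\sum_j\partial_jf\,(\nabla\phi^{U,j})(M\,\cdot)+o(1).$$
By (9) and (11), $\limsup\hat{\mathcal E}(T_nf)$ is at most $\sum_U\gamma a(t_U)\int_U|\nabla f|^2$ plus an error. This error is an arbitrarily small multiple of $\|f\|_{L^2}^2$ once the correctors are accurate enough and the cutoffs are close enough to $1$. Finally, refine the grid and let $t_U$ approach $\sup_U\rho/\gamma$. ∎

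### A.5 Proof of Proposition 1

Monotonicity was shown above. Write $t=1/\gamma$.

**Positivity.** Let $t>1/d$ and $v=e_1+\nabla\phi$. By stationarity, (8) and the Cauchy–Schwarz inequality,
$$1=|\mathbb Ev(0)|^2\le C\,\mathbb E[W_0]\;t\,\mathbb E^0|v(0)|^2 .$$
Hence $\kappa(1/t)>0$.

**Continuity on $(0,d)$.** Let $t$ range over a compact interval $[t_0,t_1]\subset(1/d,\infty)$, and let $\eta$ be Poisson of intensity $t$ on $M\mathbb T^d$. Sums and integrals are taken over one period.

Let $\mathcal A$ be the affine space of fields $v=(\nabla f)(\cdot/M)$, where $f\in\mathcal F_m$ satisfies $\int f\sqrt2\cos2\pi x_1=1$. Set
$$X(t)=\frac1p\min_{v\in\mathcal A}\sum_{x\in\eta}|v(x)|^2 .$$
If $a$ is continuous at $t$, Lemma 10 with $\rho=1$ gives $X(t)\to4\pi^2a(t)$ in probability. The means converge too, since $X(t)\le C\#\eta/p$.

Now let $v\in\mathcal A$ minimize the regularized form $\mathcal S(v)=\sum_\eta|v|^2+M^{-1}\int|v|^2$. By the second inequality of Theorem 4, $\mathbb E\mathcal S(v)/p$ has the same limit. We show that, uniformly in $t$,
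$$\Sigma:=\mathbb E\sum_zv_z^2\le Cp.\tag{13}$$
This suffices. Add an independent process of intensity $h$ and keep $v$ as a competitor. We get $a(t+h)\le a(t)+Ch$ at continuity points, so the monotone function $a$ has no jump.

By (F2), $\sum_zv_z^2\le CM\mathcal S(v)\le CM(\#\eta+p)$. Hence $\Sigma$ is finite, and the complement of $\Omega$ contributes $o(1)$. By (8), the cells with $W_z\le D_0$ contribute at most $CD_0p$.

Next, suppose that $\Omega$ holds and $D<W_z\le2D$ for some dyadic $D\ge D_0$. Then there is $z'$ such that $(z',R)$ is bad, where
$$R=\Big\lfloor\tfrac13\log\frac D{\omega(z-z')}\Big\rfloor\le M.$$
Fix $z,z',D$ and put $Q=Q_R(z')$. We have $W_{z''}\le W_z/\omega(z-z'')\le Ce^{4R}$ for $z''=z$ and for every cell meeting $Q$.

Resample the process inside $Q$. Let $\mathcal S'$ and $v'$ be the new form and minimizer, and let $A,A'$ be the old and new numbers of points in $Q$. For $g=v-v'$, the two optimality conditions give
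$$\mathcal S(g)=(\mathcal S'-\mathcal S)(v',g)\le(A+A')\sup_Q|v'|\,\sup_Q|g| .$$
By (8), $|g|^2\le Ce^{4R}\mathcal S(g)$ on $Q\cup Q_1(z)$. Consequently,
$$v_z\le v'_z+Ce^{4R}(A+A')\sup_Q|v'| .$$

The event $\{A'\le2t_1R^d\}$ has probability at least $1/2$ and is independent of $\eta$. The field $v'$ has the law of $v$ and is independent of $\eta\cap Q$. Lemma 9 and the Cauchy–Schwarz inequality thus give
$$\mathbb E\big[v_z^2;\ \Omega,\ W_z\le2D,\ (z',R)\text{ bad}\big]\le Ce^{8R-cR^d}\,\mathbb E\Big[v_z^2+\sum_{|z''-z'|_\infty\le R}v_{z''}^2\Big].$$
Since $d\ge2$, we have $R^de^{8R-cR^d}\le C\omega(z-z')/D$. Sum over $z$, over the offset $z'-z$, and over dyadic $D\ge D_0$. This yields
$$\Sigma\le CD_0p+C\Sigma/D_0+o(1).$$
Taking $D_0$ large proves (13).

**The upper bound.** Let $\Gamma$ be the vector field with Fourier transform $\mathbf 1_\Box(\xi)\,\xi_1\xi/|\xi|^2$. It is real, even and bounded, with $\Gamma(0)=e_1/d$ and $\|\Gamma\|_{L^2}^2=1/d$. Consider the compensated Poisson integral
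$$\zeta(x)=\int\Gamma(x-y)\,(\eta(dy)-t\,dy).$$
It satisfies $\mathbb E^0\zeta(0)=e_1/d$ and $\mathbb E^0|\zeta(0)|^2=t/d+1/d^2$.

Approximate $\Gamma$ in $L^2\cap L^\infty$ by fields $\nabla(h*h')$, with $h,h'$ admissible in (2). Taking truncations of $F(\eta)=\sum_{x\in\eta}h'(-x)$ shows that $\zeta(0)$ is an $L^2(\mathbb P^0)$ limit of variables $\nabla\phi(0)$. Therefore
$$\kappa(1/t)\le\min_{\alpha\in\mathbb R}\mathbb E^0|e_1-\alpha\zeta(0)|^2=\frac{td}{1+td}.$$

**The lower bound.** It suffices to treat $t\ge1$. Let $g=\nabla\phi$ and $\|g\|_0^2=\mathbb E^0|g(0)|^2$. Optimizing over multiples of $g$ gives
$$1-\kappa(1/t)=\sup_g\,\big(\mathbb E^0g_1(0)\big)^2/\|g\|_0^2.$$

For bounded $F$, the function $y\mapsto\mathbb EF(\eta\cup\{y\})-\mathbb EF(\eta)$ is the first chaos kernel of $F$, so it is square integrable. Hence $b(x)=\mathbb E^0g(x)$ is an $L^2$ gradient field with frequencies in $\Box$. The Mecke and Plancherel formulas give
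$$\mathbb E[g(0)\cdot\zeta(0)]=t\int\Gamma\cdot b=t\,\mathbb E^0g_1(0).\tag{14}$$

Put $H=g\cdot\zeta$. By the same approximation of $\Gamma$, the function $x\mapsto\mathbb E^0H(x)$ has frequencies in $2\Box$. Let $K$ be a real even Schwartz function whose Fourier transform equals $1$ near $2\Box$. The Mecke formula gives $t\,\mathbb E^0H(0)=\mathbb E[H(0)\sum_{x\in\eta}K(x)]$. By Hölder's inequality,
$$|\mathbb E^0H(0)-\mathbb EH(0)|\le\frac1t\,\|g(0)\|_{3/2}\,\|\zeta(0)\|_6\,\Big\|\sum_{x\in\eta}K(x)-t\Big\|_6 .$$
The last two norms are $O(\sqrt t)$, by the formula for Poisson cumulants. Applying (8) and Hölder's inequality to an independent thinning of $\eta$ of intensity $1$ gives $\|g(0)\|_{3/2}\le C\|g\|_0$, uniformly in $t$.

Combining these bounds with (14), we obtain $t\,|\mathbb E^0g_1(0)|\le(\sqrt{t/d}+C)\|g\|_0$. Thus
$$1-\kappa(1/t)\le\frac1{td}+Ct^{-3/2}.$$
This also proves continuity at $\gamma=0$. ∎

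### A.6 Proof of Theorem 2

For $\gamma>0$, Proposition 1 shows that $\mathcal E^-$ and $\mathcal E^+$ both equal the quadratic form $\mathcal E_\gamma$ of $\mathcal L_\gamma$. Its coefficient is continuous and positive, so its domain is $H^1$ and the spectrum is discrete.

Lemma 10 also holds for $\gamma=0$, with the form $\mathcal E_0$. For parts 1 and 2, enlarge $m$ so that $p/n\to\gamma'>0$, and then let $\gamma'\to0$. For part 3, take $T_nf=f$.

Trigonometric polynomials are dense in $H^1$. Part 3 and the min-max formula (1) therefore give $\limsup\hat\lambda_j\le\lambda_j(\gamma)$.

By Theorem 4, the form $\hat{\mathcal E}+\|\cdot\|_n^2$ is positive definite, so $\hat f_0,\dots,\hat f_j$ exist. By part 1 and polarization, they converge along a subsequence to an orthonormal family $f_0,\dots,f_j$ in $L^2(\rho)$. We may assume that the $\hat\lambda_i$ converge as well. Part 2 gives
$$\mathcal E_\gamma\Big(\sum_ic_if_i\Big)\le\sum_ic_i^2\lim\hat\lambda_i .$$
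The min-max principle yields $\lambda_j(\gamma)\le\lim\hat\lambda_j$. Finally, $\mathcal E_\gamma(f_i)\le\lambda_i(\gamma)$ for all $i\le j$. By induction on $i$, each $f_i$ is an eigenfunction with eigenvalue $\lambda_i(\gamma)$. ∎

### A.7 Proof of Theorem 3

Let $\rho_0=\min\rho$ and fix a small $\delta>0$. Choose an open cube $U$ of side $\ell<1$ on which $\rho\le(1+\delta)\rho_0$. Let $U'$ be the concentric cube of side $\ell'=(1-\delta)\ell$. Take $\chi\in C_c^\infty(U)$ equal to $1$ near $U'$.

Let $\mathcal H$ be the space of real trigonometric polynomials of period $\ell'$ and degree $k=\lfloor(1-\delta)\ell'M/2\rfloor$. Its dimension is $P=(1-O(\delta))\gamma\ell^dn$. W.h.p., the cube $U$ contains $n_U\le(1+2\delta)\rho_0\ell^dn$ samples. By thinning, w.h.p. these include $n'=(1-O(\delta))\rho_0\ell^dn$ independent uniform points of $U'$.

Let $V$ evaluate $(h,\ell'\nabla h/2\pi i)$ at these $n'$ points. Passing to complex coefficients does not change its singular values, so Lemma 6 applies with $r=d+1$. A proper subspace of $\mathbb C^{d+1}$ contains $(1,\xi)$ for only $O(k^{d-1})$ frequencies $\xi$. Since $\gamma>d\rho_0$, part (a) gives, for small $\delta$ and some $c>0$,
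$$\operatorname{rank}V\ge\min\big(P,(d+1)n'\big)-o(n)\ge dn_U+3cn .$$
By part (b) and Markov's inequality, with probability at least $1-C/B$, at most $cn$ nonzero singular values lie below $n^{-B}$.

Within the span of the remaining right singular vectors, impose the $dn_U$ conditions $\nabla(\chi h)(x_i)=0$. This leaves a space of dimension at least $2cn$. On this space, $\nabla h$ vanishes at the samples in $U'$. Hence $\|\chi h\|_n\ge n^{-B-1/2}|h|$, where $|h|$ is the norm of the Fourier coefficients.

The periodization $f$ of $\chi^Mh$ belongs to $\mathcal F_m$. By (F4), it differs from $\chi h$ in $C^1$ by $O(n^{-b})|h|$ for every $b$. The ratio $\hat{\mathcal E}(f)/\|f\|_n^2$ is therefore smaller than every inverse power of $n$ on a space of dimension at least $2cn$. Since $B$ is arbitrary, (1) proves the theorem. ∎
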